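# No Unbiased Update Rule on Hyperbolic Space Beats a Single Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic updates have been proposed as a remedy for the bias of the natural gradient method in the barycenter problem. This paper shows that, in a hyperbolic space of dimension at least two, no accurate method with a bounded number of stochastic gradients is unbiased, however it is randomized. For data in a ball of radius $D$, the minimax mean squared error of unbiased algorithms with $n$ samples is exactly $D^2$, for every $n$ and every $D>0$. The error also stays bounded away from zero on each nondegenerate data set, and this holds on positive definite matrices and on every non-flat, simply connected symmetric space of nonpositive curvature. In contrast, we construct exactly unbiased algorithms with error $O(1/n)$ when the curvature is positive, or when only the expected number of samples is bounded.

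## 1 Introduction

### 1.1 Background

Since the Poincaré embeddings of Nickel and Kiela [16], stochastic optimization in the hyperbolic space $\mathbb H^d$ has become a common task in machine learning. Its basic model is the *barycenter* problem. Given points $q_1,\dots,q_J$ and the distance $\rho$, one minimizes

$$f(m)=\frac1{2J}\sum_{i=1}^J\rho(m,q_i)^2. \tag{1}$$

The stochastic *geodesic update* draws a data point $X_t$ and sets $m_t=\operatorname{Exp}_{m_{t-1}}(\eta_t\operatorname{Log}_{m_{t-1}}X_t)$.

Enokida, Suzuki and Yamanishi [8] argued for this update on the ground of *bias*. For two data points in $\mathbb H^1$, they observed that a geodesic step from the optimum is balanced, whereas a natural gradient step drifts outward. Bias matters because repetition does not remove it: the barycenter of many independent runs approaches the optimum only if a single run is unbiased.

However, $\mathbb H^1$ is isometric to the real line, so this example involves no curvature. It leaves open whether the geodesic update, or any other rule, is unbiased in a curved space. Returning the first sample is always unbiased, so the real question is how accurate an unbiased rule can be. We answer this question.

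### 1.2 Contribution of This Paper

We consider arbitrary algorithms. They may be adaptive and randomized, and their output may be anywhere in the space. We require unbiasedness only for data in one known ball, whose radius $D$ may be arbitrarily small.

**a) Derivation of a Conservation Law and Lower Bounds.** We prove that every unbiased algorithm with a bounded number of samples preserves the expectations of certain Busemann functions (Theorem 1). These functions are convex, so the output cannot concentrate at the barycenter. This gives a lower bound on each data set and the exact minimax error in $\mathbb H^d$ (Theorem 2). It also gives a lower bound for the Karcher mean of matrices (Theorem 3).

**b) Comparison with Positive Curvature and Random Stopping.** We construct accurate unbiased algorithms on spheres and projective spaces (Theorem 4). In nonpositive curvature we do the same with a random number of samples (Theorem 5). Thus the sign of the curvature and the bound on the number of samples are both essential.

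| Space | Number of samples | Least worst-case mean squared error without bias |
|---|---|---|
| $\mathbb R^d$ | at most $n$ | at most $D^2/n$ (classical) |
| $\mathbb H^d$, $d\ge2$ | at most $n$ | exactly $D^2$ |
| positive definite matrices of size $\ge 2$ | at most $n$ | bounded below independently of $n$ |
| spheres, projective spaces (small $D$) | at most $n$ | $O(1/n)$ |
| $\mathbb H^d$, positive definite matrices | $n+O(\sqrt n)$ on average | at most $D^2/n+O(n^{-3/2})$ |

### 1.3 Related Work

The convergence of stochastic geodesic updates was studied by Bonnabel [3] and by Zhang and Sra [21]. For (1) with $\eta_t=1/t$, Sturm [20] proved the mean squared error bound $\sigma^2/n$, where $\sigma^2$ is the variance of the data. Durmus et al. [5] expanded the bias of fixed step-size schemes as the step size tends to zero. Negative curvature is known to obstruct acceleration on large domains [4, 10]. The obstruction found here is present at every radius.

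Intrinsic bias was developed by Oller and Corcuera [17]. Pennec [18] found a bias of order $1/n$ in the empirical barycenter. Its leading term involves the derivative of the curvature, and so vanishes on the spaces considered here. Lee and Jung [14] proved unbiasedness of sample Huber means for restricted classes of distributions. The closest result is Theorem 1 of McCormack and Hoff [15]. It states that, in an unbounded Hadamard space, the identity is the only function of *one* observation that is unbiased for all distributions of a given variance.

Three of our tools have predecessors. Regarding an expectation as a polynomial in the data weights goes back to Halmos [9]. The effect of mass near the antipode on spherical means appears in Eltzner and Huckemann [7]. Theorem 5 adapts the randomized multilevel method of Rhee and Glynn [19], with the sample splitting of Blanchet, Glynn and Pei [2].

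## 2 Hyperbolic Space and its Unbiased Algorithms

Except in Section 3.2 and Appendix B.3, $M$ is a simply connected symmetric space of nonpositive curvature and of dimension $d$. We write $M=\mathbb R^e\times M'$, where $M'$ has no Euclidean factor. We fix a closed ball $B\subset M$ of radius $D>0$.

### 2.1 Barycenters and Bias

For a signed measure $p$ with finite first moment, put

$$V_p(m)=\int\operatorname{Log}_m z\,dp(z).$$

The function $\frac12\rho(\cdot,z)^2$ has gradient $-\operatorname{Log}_m z$ at $m$, and its Hessian is at least the identity. The map $\operatorname{Log}_m$ is 1-Lipschitz. For a probability measure $\mu$, the barycenter $b(\mu)$ is the unique zero of $V_\mu$, and

$$\rho(m,b(\mu))\le|V_\mu(m)|. \tag{2}$$

**Definition 1.** A *data set* is the uniform distribution $\mu$ on a finite list of points of $B$, with repetitions allowed. We write $X$ for a sample from $\mu$, $b=b(\mu)\in B$, and $\sigma^2=\mathbb E\rho(X,b)^2\le D^2$.

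**Definition 2.** An *algorithm with budget $n$* is a family of probability measures $\kappa_x$ on $M$, indexed by $x\in B^n$. It draws $x$ from $\mu^n$ and then draws its output $T$ from $\kappa_x$. It is *unbiased* if, for every data set, $T$ has finite first moment and $\mathbb E\operatorname{Log}_bT=0$. Equivalently, the law of $T$ has barycenter $b$.

Every method that uses at most $n$ stochastic gradients of (1) has this form, since the samples behind the gradients can be drawn in advance. This includes all retractions, step sizes, momentum terms and averaging schemes.

### 2.2 Horospherical Coordinates

Let $G=\mathbb R^e\times\operatorname{Isom}_0(M')$, and let $K$ be the stabilizer of a point $o\in M$, which need not lie in $B$. Let $G=NAK$ be an Iwasawa decomposition with $\mathbb R^e\subset A=\exp\mathfrak a$. We give $\mathfrak a$ the inner product for which $Y\mapsto e^Yo$ is an isometric embedding. Every point has a unique expression

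$$z=u(z)\,e^{a(z)}o,\qquad u(z)\in N,\quad a(z)\in\mathfrak a .$$

In the upper half-space model of $\mathbb H^d$, $u(z)$ is the horizontal position and $a(z)$ is the logarithm of the height. We use the following standard facts; see [6, 11] for (i) and (ii), and Kostant [13] for (iii).

**Lemma 1.**

(i) *We have $a(ue^Yz)=Y+a(z)$ for $u\in N$ and $Y\in\mathfrak a$. The orbits of $N$ are orthogonal to the flat $Ao$.*

(ii) *Let $H$ be a unit vector in the open positive Weyl chamber. Then $h=-\langle H,a\rangle$ is the Busemann function of $\gamma(r)=e^{rH}o$. It is convex and 1-Lipschitz, and the kernel of its Hessian at $o$ is $T_o(Ao)$.*

(iii) *The set $a(Ke^Yo)$ is the convex hull of the Weyl group orbit of $Y$. In particular, $|a(z)|\le\rho(o,z)$, and if $z\notin\mathbb R^eo$, then $|a(kz)|<\rho(o,z)$ for some $k\in K$.*

### 2.3 Difficulties in Ruling Out Unbiased Algorithms

A real-valued parameter has an unbiased estimator with budget $n$ only if it is a polynomial in $\mu$ [9]. This test fails for barycenters, because the equation $\mathbb E\operatorname{Log}_bT=0$ is written at the unknown point $b$. Indeed, one sample is unbiased. Moreover, randomization lets an algorithm correct its bias by rare, distant outputs, and on spheres this strategy succeeds.

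We therefore use the geometry at infinity. We extend unbiasedness to *signed* data weights. Such weights can create critical points of the objective arbitrarily far from $B$, although the data stay in $B$. Along a suitable line of weights, these critical points escape to the ideal boundary, where unbiasedness becomes a polynomial identity. We then evaluate that identity at the original data set.

### 2.4 Explicit Form of the Conservation Law

For a data set $\mu$, define

$$\Sigma_\mu(g)=\mathbb E\,|a(gX)-\mathbb E\,a(gX)|^2,\qquad g\in G .$$

This function is invariant under left multiplication by $NA$. Since $K$ is compact, it attains its minimum and its maximum.

**Theorem 1.** *Let $T$ be the output of an unbiased algorithm with any finite budget on a data set $\mu$. At every critical point $g$ of $\Sigma_\mu$,*

$$\mathbb E\,a(gT)=\mathbb E\,a(gX).$$

**Remark 1.** In $\mathbb H^d$, suppose that the data lie on a horosphere. The corresponding variance is zero, so the signed distance from the output to that horosphere has mean zero. However, unless all data points coincide, the barycenter lies strictly inside the horoball.

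**Remark 2.** The theorem assumes no continuity, symmetry or equivariance of the algorithm, and no moment beyond the first.

The proof is given in Appendix A.

## 3 Theoretical Analysis

We now derive the lower bounds and compare them with two settings in which the bias can be removed. The proofs are in Appendix B.

### 3.1 The "Bias" Problem of Arbitrary Update Rules

**Theorem 2.** *Let $M=\mathbb H^d$ with $d\ge2$ and curvature $-1$. Every unbiased algorithm, with any budget $n\ge1$, satisfies the following.*

(i) *On every data set,*
$$\mathbb E\rho(T,b)^2\ge\frac{\sigma^2}{16(1+D)^2}.$$

(ii) *On every data set of two equally weighted points, $\mathbb E\rho(T,b)^2\ge\sigma^2$.*

*Consequently,*

$$\min_{\text{unbiased, budget }n}\ \sup_\mu\ \mathbb E\rho(T,b)^2=D^2,$$

*and returning the first sample attains the minimum.*

Part (ii) concerns the two-point test problem of [8]. An algorithm that improves on a single sample for even one such problem must be biased on some data set in $B$. By Sturm's bound, this applies to the geodesic update with $\eta_t=1/t$, for every $n\ge2$ and every ball.

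#### 3.1.1 Example: Karcher mean of matrices

**Theorem 3.** *Suppose that the data set $\mu$ is not contained in a single slice $\mathbb R^e\times\{z'\}$. Then there is $c(\mu)>0$ such that every unbiased algorithm, with any finite budget, satisfies $\mathbb E\rho(T,b)\ge c(\mu)$.*

For real or complex positive definite matrices with the affine-invariant metric, the condition says that the data are not all multiples of one matrix. The condition is necessary. The algorithm that averages the $\mathbb R^e$ coordinates and copies the $M'$ coordinate of the first sample is unbiased, and has mean squared error $\sigma^2/n$ on each slice.

### 3.2 Comparison with Positive Curvature

Negative curvature makes (1) more convex and the empirical barycenter more accurate [18]. For unbiased estimation the comparison is reversed.

**Theorem 4.** *Let $M$ be a sphere or a real, complex, quaternionic or octonionic projective space, of dimension $d\ge2$ and scaled to have diameter $\pi$. Let $D<\pi/4$. For each $n\ge3$ there is an algorithm with budget $n$ such that, on every data set in $B$, the point $b$ is the unique global minimizer of $m\mapsto\mathbb E\rho(m,T)^2$, and*

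$$\mathbb E\rho(T,b)^2\le C(M,D)/n .$$

With probability $1-O(1/n)$, the algorithm returns the empirical barycenter. Otherwise it samples from a density on the whole of $M$, chosen to cancel the bias exactly.

### 3.3 Removing the Bias by Random Stopping

We return to nonpositive curvature. Multilevel debiasing [2, 19] adds differences of estimates, which we cannot form in the unknown tangent space $T_bM$. Instead, we use one geodesic update at each level to keep a weighted set of candidate outputs in balance. Put

$$n_\ell=2^\ell n,\qquad w_\ell=n^{-1/2}2^{-3\ell/2}\ \ (\ell\ge1),\qquad w_0=1-\sum_{\ell\ge1}w_\ell>0 .$$

**Algorithm 1 (Debiased geodesic update).** For a block $x$ of $n_\ell$ samples, let $m(x)$ be its empirical barycenter. Define a point $y(x)$ and a measure $\lambda(x)$ recursively.

1. If $\ell=0$, set $y=m$ and $\lambda=w_0\delta_m$.
2. If $\ell\ge1$, split $x$ into halves $x',x''$ and set
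$$\bar\lambda=\tfrac12\big(\lambda(x')+\lambda(x'')\big),\quad R=V_{\bar\lambda}(m),\quad y=\operatorname{Exp}_m(-R/w_\ell),\quad\lambda=\bar\lambda+w_\ell\delta_y .$$

Draw a level $\ell$ with probability $w_\ell$, draw a block $x$ of $n_\ell$ samples, and return $T=y(x)$.

**Theorem 5.** *Algorithm 1 uses at most $n+3\sqrt n$ samples in expectation. On every data set it satisfies*

$$\mathbb E\operatorname{Log}_bT=0,\qquad\mathbb E\rho(T,b)^2\le\sigma^2/n+C(M,D)\,n^{-3/2}.$$

This theorem counts samples and treats the empirical barycenters as computed exactly.

## 4 Conclusion and Future Work

In a hyperbolic space, a method with a fixed budget cannot be both unbiased and accurate. The same holds for positive definite matrices. Positive curvature and random stopping each remove the obstruction.

Our lower bounds concern exact unbiasedness, and they do not say how quickly the bias of an accurate method can decrease with $n$. Determining that rate is a natural next problem. Non-symmetric Hadamard manifolds and compact symmetric spaces of higher rank also remain to be treated.

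## A Appendix: Derivation of the Conservation Law

Throughout this appendix, $|z|=\rho(o,z)$, and $(\kappa_x)$ is an unbiased algorithm with budget $n$. Each $\kappa_x$ has finite first moment, because $x$ occurs with positive probability for some data set.

### A.1 Continuation to Signed Weights

**Lemma 2.** *Near each point of $M$, in analytic coordinates, $m\mapsto\operatorname{Log}_mz$ extends holomorphically to a complex neighborhood independent of $z$, on which it is bounded by $C(1+|z|)$. Hence $V_\nu$ is real analytic whenever $\nu$ has finite first moment. On a compact set, its derivatives of any fixed order are bounded by $C\int(1+|z|)\,d|\nu|$.*

*Proof.* After its de Rham factors are rescaled, $M$ embeds isometrically as a totally geodesic submanifold of a space of positive definite matrices [6, Theorem 2.6.5]. Rescaling preserves $\operatorname{Log}$ and changes distances by bounded factors. It therefore suffices to treat $\operatorname{Log}_PZ=\log(ZP^{-1})P$ near $P=I$. We have

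$$\log(ZP^{-1})=\int_0^\infty\Big[\frac I{1+t}-P(Z+tP)^{-1}\Big]dt=\int_0^\infty\frac{(Z-P)(Z+tP)^{-1}}{1+t}\,dt,$$

where the two integrands are equal. For complex $P$ with $\|P-I\|\le\frac12$, we have $\|(Z+tP)^{-1}\|\le(\lambda_{\min}(Z)+t/2)^{-1}$. Use the first integrand for $t\le1+\|Z\|$ and the second for larger $t$. The integral is holomorphic in $P$ and is bounded by

$$C\big(1+\log(1+\|Z\|)+\log(1+\|Z^{-1}\|)\big).$$

This is the required bound. The remaining claims follow by integration and Cauchy's estimates. ∎

Let $S\subset B$ be a finite set containing the points $\operatorname{Exp}_{m_B}(\pm De_j)$, where $m_B$ is the center of $B$ and $(e_j)$ is an orthonormal basis. For $p\in\mathbb R^S$, put

$$\nu(p)=\sum_{x\in S^n}p(x_1)\cdots p(x_n)\,\kappa_x .$$

**Lemma 3.** *Let $m_0\in M$ be any point at which the vectors $\operatorname{Log}_{m_0}x$, $x\in S$, span the tangent space. If $p\in\mathbb R^S$ and $V_p(m_0)=0$, then $V_{\nu(p)}(m_0)=0$.*

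*Proof.* Unbiasedness gives $V_{\nu(p)}(b(p))=0$ for rational probability vectors $p$. By (2) and continuity, this holds for all probability vectors.

For $m$ near $m_B$, the origin is interior to the convex hull of $\{\operatorname{Log}_mx:x\in S\}$. Hence the subspace $\{p:V_p(m)=0\}$ contains a nonempty relatively open set of positive vectors. The homogeneous polynomial $p\mapsto V_{\nu(p)}(m)$ vanishes on this set, and so on the whole subspace. This proves the lemma near $m_B$.

For general $m_0$, choose $x_1,\dots,x_d\in S$ whose logarithms at $m_0$ form a basis. Let $\Delta(m)$ be the determinant of their logarithms at $m$ in a global analytic frame. Cramer's rule gives analytic functions $c_j$ such that

$$\Delta(m)V_p(m)=\sum_jc_j(m)\operatorname{Log}_mx_j .$$

Put $p_m=\Delta(m)p-\sum_jc_j(m)\delta_{x_j}$, so that $V_{p_m}(m)=0$ for all $m$. The field $m\mapsto V_{\nu(p_m)}(m)$ is analytic by Lemma 2 and vanishes near $m_B$. It therefore vanishes on $M$. Finally, $p_{m_0}=\Delta(m_0)p$ and $\Delta(m_0)\ne0$. ∎

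### A.2 The Gradient near the Ideal Boundary

Fix $H,\gamma,h$ as in Lemma 1(ii). Write the root decomposition as $\mathfrak g=\mathfrak n\oplus\mathfrak a\oplus\mathfrak m\oplus\mathfrak n^-$, and let $\operatorname{pr}$ be the projection onto $\mathfrak a$. Every positive root is positive on $H$. Hence there is $c>0$ such that, for $u\in N$ and $r\ge0$,

$$\rho(\gamma(r),u\gamma(r))=\rho\big(o,\exp(e^{-r\operatorname{ad}H}\log u)\,o\big)\le Ce^{-cr}|\log u| . \tag{3}$$

For $W\in\mathfrak g$, let $W^*$ be the corresponding Killing field, and put

$$\pi_z(W)=\frac d{dt}\Big|_{t=0}a(e^{tW}z)=\operatorname{pr}\big(\operatorname{Ad}(u(z)^{-1})W\big).$$

To verify the last equality, translate $z$ to $o$ by $(u(z)e^{a(z)})^{-1}$ and use $\mathfrak m\oplus\mathfrak n^-\subset\mathfrak n\oplus\mathfrak k$. On $\mathfrak s=\mathfrak a\oplus\mathfrak n^-$, define the linear forms

$$\Psi_z=\langle H,\pi_z(\cdot)\rangle,\qquad\Phi_z=-\langle a(z),\pi_z(\cdot)\rangle .$$

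The restriction $\Psi_z|_{\mathfrak a}=\langle H,\cdot\rangle$ does not depend on $z$. Since $AN^-$ acts simply transitively, $W\mapsto W^*(m)$ is an isomorphism from $\mathfrak s$ to $T_mM$ for every $m$.

**Lemma 4.** *For fixed $z\in M$ and $W\in\mathfrak s$, as $r\to\infty$,*

$$-\langle\operatorname{Log}_{\gamma(r)}z,\,W^*(\gamma(r))\rangle=r\Psi_z(W)+\Phi_z(W)+O(e^{-cr}).$$

*Proof.* A Killing field has constant inner product with the velocity of a geodesic. The left side therefore equals $\langle\operatorname{Log}_z\gamma(r),W^*(z)\rangle$.

Write $z=ue^ao$. By (3) and the Lipschitz property of $\operatorname{Log}_z$, replacing $\gamma(r)$ with $u\gamma(r)$ causes an error $O(e^{-cr})$. Both $z$ and $u\gamma(r)$ lie in the flat $uAo$, so $\operatorname{Log}_z(u\gamma(r))=(ue^a)_*(rH-a)$. By the orthogonality in Lemma 1(i), its inner product with $W^*(z)$ is $\langle rH-a,\pi_z(W)\rangle$. ∎

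**Lemma 5.** *Suppose that $c_0+\Psi_z(W_1)+\Phi_z(W_2)=0$ for all $z\in B$, where $c_0\in\mathbb R$, $W_1\in\mathfrak n^-$ and $W_2\in\mathfrak s$. Then $c_0=0$ and $W_1=W_2=0$.*

*Proof.* By analyticity, the relation holds on $M$. Since $\pi_z$ depends only on $u(z)$, varying $a(z)$ gives $\pi_z(W_2)=0$ and $\Psi_z(W_1)=-c_0$ for all $z$. Taking $z=o$ gives $c_0=0$ and $W_2\in\mathfrak n^-$.

Let $\beta$ be the invariant nondegenerate symmetric form on $\mathfrak g$ that extends the inner product of $\mathfrak a$ and is a multiple of the Killing form on each simple factor. Then $\beta(\operatorname{Ad}(u)H,W_i)=0$ for all $u\in N$ and $i=1,2$. Differentiating at $u=1$ gives $\beta([\mathfrak n,H],W_i)=0$. Now $[\mathfrak n,H]=\mathfrak n$, and $\beta$ pairs $\mathfrak n$ and $\mathfrak n^-$ nondegenerately. Hence $W_i=0$. ∎

The output of the algorithm may be unbounded, so we also need an estimate that is uniform in $z$. Define $\varepsilon_r(z)$ by

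$$-\langle\operatorname{Log}_{\gamma(r)}z,\gamma'(r)\rangle=r+h(z)-\varepsilon_r(z). \tag{4}$$

**Lemma 6.** *There are $C,c'>0$ such that, for all $z\in M$ and $r\ge1$,*

$$\int_K|\varepsilon_r(kz)|\,dk\le C(1+|z|)e^{-c'r},$$

*where $dk$ is the Haar probability measure.*

*Proof.* The function $v(r)=\frac12\rho(\gamma(r),z)^2-\frac12|rH-a(z)|^2$ is convex, and $v'(r)=-\varepsilon_r(z)$. Since $|rH-a(z)|=\rho(u(z)\gamma(r),z)$, (3) gives

$$|v(r)|\le C(r+|z|)e^{-cr}|\log u(z)|\qquad(r\ge0).$$

Thus $v$ decreases to zero. Convexity yields $0\le\varepsilon_r\le\min\{\varepsilon_0,v(r-1)\}$, and (4) gives $\varepsilon_0\le2|z|$. Hence, for any $\theta\in(0,1]$,

$$0\le\varepsilon_r(z)\le C(1+|z|)\big(re^{-cr}|\log u(z)|\big)^\theta .$$

It remains to bound $\int_K|\log u(kz)|^\theta dk$ uniformly in $z$, for some $\theta>0$.

Represent $G$ by $\operatorname{Ad}$ in a basis of weight vectors ordered by $H$, chosen so that $K$ is orthogonal, $A$ is diagonal, and $N,N^-$ are upper and lower unipotent. With the Frobenius norm, $|\log u|\le C\|u\|^C$ on $N$. By the Cartan decomposition and the invariance of $dk$, we may assume that $z=e^{-Y}o$ with $Y$ in the closed positive chamber.

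Almost every $k$ has a Bruhat decomposition $k=u_1\zeta\bar u$, where $u_1\in N$, $\bar u\in N^-$, and $\zeta$ centralizes $A$. Take the Iwasawa decomposition $e^Y\bar ue^{-Y}=u_2a_2k_2$. Then

$$u(kz)=u_1\,\zeta\,(e^{-Y}u_2e^Y)\,\zeta^{-1}.$$

Conjugation by $e^Y$ does not increase the absolute values of entries on $N^-$, and conjugation by $e^{-Y}$ does not increase them on $N$. Moreover, $a_2^{-1}$ is the diagonal of $(u_2a_2)^{-1}$, so $\|a_2^{-1}\|\le\|\bar u^{-1}\|$ and $\|u_2\|\le\|\bar u\|\|\bar u^{-1}\|$. Therefore

$$\|u(kz)\|\le\|u_1\|\,\|\zeta\|\,\|\zeta^{-1}\|\,\|\bar u\|\,\|\bar u^{-1}\| .$$

The right side does not depend on $z$. Its factors come from block Gaussian elimination on $k$, so it is at most $C|F(k)|^{-C}$, where $F$ is a product of principal minors and $F(1)=1$. The function $F$ is analytic and not identically zero on the compact connected group $K$. By Weierstrass preparation, a sufficiently small negative power of $|F|$ is integrable. This gives the required $\theta$. ∎

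### A.3 Proof of Theorem 1

*Normalization.* Move the ball, the data and the algorithm by the isometry $e^{-Y}g$, where $Y=\mathbb E\,a(gX)$. We may then assume that $g=1$ and $\mathbb E\,a(X)=0$. Criticality of $\Sigma_\mu$ gives $\mathbb E\,\Phi_X=0$. It suffices to prove $\mathbb E\,h(T)=0$ for each $H$, because the open chamber spans $\mathfrak a$.

*A generic rotation.* By Lemma 5, we can choose a finite set $S$ as in Section A.1, containing the support of $\mu$, such that

$$L_k(p)=\Big(\sum_xp(x),\ \sum_xp(x)\Phi_{kx},\ \sum_xp(x)\Psi_{kx}|_{\mathfrak n^-}\Big)$$

maps $\mathbb R^S$ onto $\mathbb R\oplus\mathfrak s^*\oplus(\mathfrak n^-)^*$ for $k=1$. Surjectivity persists for $k\in K$ near $1$. Hence there are signed weights $\mu_k$, tending to $\mu$ as $k\to1$, such that the first two components of $L_k(\mu_k)$ are $1$ and $0$.

For each $x\in S^n$, Lemma 6 shows that

$$\sum_{r=1}^\infty e^{c'r/2}\int|\varepsilon_r(kz)|\,d\kappa_x(z)$$

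has finite integral over $K$. Thus almost every $k$ satisfies

$$\int|\varepsilon_r(kz)|\,d\kappa_x(z)=O(e^{-c'r/2})\qquad(r\in\mathbb N,\ x\in S^n). \tag{5}$$

We claim that every such $k$ near $1$ satisfies

$$\int h(kz)\,d\nu(\mu_k)(z)=0 . \tag{6}$$

Since $|h(kz)|\le|z|$, letting $k\to1$ in (6) gives $\mathbb E\,h(T)=0$ by dominated convergence.

*A line of signed weights.* To prove (6), move everything by $k$. Write $L$ and $p_0$ for the resulting $L_k$ and $\mu_k$. Choose $q\in\mathbb R^S$ with

$$L(q)=\Big(0,\ -\sum_xp_0(x)\Psi_x,\ 0\Big).$$

Since $q$ has mass zero and $\Psi_x|_{\mathfrak a}$ is constant, $\sum_xq(x)\Psi_x$ vanishes on all of $\mathfrak s$. It follows that

$$\sum_x(p_0+rq)(x)\,(r\Psi_x+\Phi_x)=0\qquad\text{for all }r . \tag{7}$$

Let $E_r(p)\in\mathfrak s^*$ be the form $W\mapsto-\langle V_p(\gamma(r)),W^*(\gamma(r))\rangle$. Choose a linear map $\iota:\mathfrak s^*\to\mathbb R^S$ with $L(\iota\varphi)=(0,\varphi,0)$. Lemma 4 and (7) give

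$$E_r(p_0+rq)=O(re^{-cr}),\qquad E_r\circ\iota=\mathrm{id}+O(e^{-cr}).$$

For large $r$, the map $E_r$ is therefore onto, so the logarithms of $S$ span the tangent space at $\gamma(r)$. A correction in the range of $\iota$ gives weights of mass one such that

$$p_r=p_0+rq+O(re^{-cr}),\qquad V_{p_r}(\gamma(r))=0 .$$

*The polynomial identity.* Lemma 3 gives $V_{\nu(p_r)}(\gamma(r))=0$. Take the inner product with $\gamma'(r)$. Since $\nu(p_r)$ has mass one, (4) and (5) imply

$$r+\int h\,d\nu(p_r)=O(r^ne^{-c'r/2})\qquad(r\in\mathbb N,\ r\to\infty).$$

Replacing $p_r$ with $p_0+rq$ changes the left side by $O(r^ne^{-cr})$. Hence the polynomial

$$P(t)=t+\int h\,d\nu(p_0+tq)$$

tends to zero along the positive integers. It must vanish identically, and $P(0)=0$ is (6). ∎

## B Appendix: Proofs

### B.1 Proof of Theorem 2

For a unit vector $\xi\in T_b\mathbb H^d$, let $h_\xi$ be the Busemann function in direction $\xi$, normalized by $h_\xi(b)=0$. If $z=\operatorname{Exp}_b(rv)$ with $|v|=1$ and $r\ge0$, then

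$$h_\xi(z)=\log(\cosh r-\langle v,\xi\rangle\sinh r).$$

Put $J_\xi(z)=h_\xi(z)+r\langle v,\xi\rangle$. Since $0\le\operatorname{Hess}h_\xi\le I$, we have $0\le J_\xi\le r^2/2$. Both $X$ and $T$ have barycenter $b$. Hence, if $\xi$ minimizes or maximizes $\operatorname{Var}h_\xi(X)$, Theorem 1 gives

$$\mathbb EJ_\xi(T)=\mathbb Eh_\xi(T)=\mathbb Eh_\xi(X)=\mathbb EJ_\xi(X). \tag{8}$$

We first show that

$$J_\xi\le r^2-h_\xi^2\le2(1+r)J_\xi . \tag{9}$$

For $r>0$, as a function of $h=h_\xi\in[-r,r]$, we have $J_\xi=h+r(\cosh r-e^h)/\sinh r$. Thus $J_\xi/(r^2-h^2)$ is $r/\sinh r$ times the second divided difference of $\exp$ at $-r,h,r$. It is increasing in $h$, and its limits at the two endpoints are

$$\frac1{2r}\Big(1-\frac{2r}{e^{2r}-1}\Big)\ge\frac1{2(1+r)},\qquad\frac{r+r\coth r-1}{2r}\le1 .$$

This proves (9).

(i) By concavity of the logarithm,

$$J_\xi+J_{-\xi}=\log\big(1+(1-\langle v,\xi\rangle^2)\sinh^2r\big)\ge2(1-\langle v,\xi\rangle^2)\log\cosh r .$$

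The inequality $\tanh t\ge t/(1+t)$ gives $\log\cosh r\ge r^2/(2(1+r))$. Hence the average of $J_\xi$ over an orthonormal basis and its negatives is at least

$$(1-1/d)\log\cosh r\ge\frac{r^2}{4(1+r)}.$$

Data points have $r\le2D$. Averaging the left inequality in (9), we find that a minimizer $\xi$ of the variance satisfies

$$\operatorname{Var}h_\xi(X)\le\sigma^2-\frac{\sigma^2}{4(1+2D)} .$$

For this $\xi$, let $\bar J$ be the common value in (8), and put $\mathcal E=\mathbb E\rho(T,b)^2$. Then $2\bar J\le\mathcal E$. Since $h_\xi$ is 1-Lipschitz, also $\bar J^2\le\mathcal E$. The right inequality in (9) gives

$$\operatorname{Var}h_\xi(X)\ge\sigma^2-2(1+2D)\bar J-\bar J^2\ge\sigma^2-(2+2D)\mathcal E .$$

Comparing the two bounds proves (i).

(ii) The two points lie on a geodesic through $b$, each at distance $\sigma$ from $b$. A direction $\xi$ along this geodesic maximizes the variance and has $J_\xi(X)=0$. By (8), $J_\xi(T)=0$ almost surely. By (9), $T$ lies on the geodesic almost surely.

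A perpendicular direction $\xi$ has variance zero, and on the geodesic $h_\xi=\log\cosh\rho(\cdot,b)$. Hence (8) gives

$$\mathbb E\log\cosh\rho(T,b)=\log\cosh\sigma .$$

The function $t\mapsto\log\cosh\sqrt t$ is increasing and concave, so Jensen's inequality gives $\mathcal E\ge\sigma^2$.

The endpoints of a diameter of $B$ give the minimax lower bound $D^2$. The first sample is unbiased and has error $\sigma^2\le D^2$. ∎

### B.2 Proof of Theorem 3

The group $NA$ is transitive and leaves $\Sigma_\mu$ invariant. After an isometry, we may therefore assume that $\Sigma_\mu$ is minimized at $1$ and that $b=o$. Take $h$ as in Lemma 1(ii), and put $c(\mu)=\mathbb Eh(X)$. Theorem 1 gives

$$\mathbb E\rho(T,o)\ge\mathbb Eh(T)=c(\mu).$$

By convexity, $h(x)\ge\langle\operatorname{grad}h(o),\operatorname{Log}_ox\rangle$, and the right side has mean zero. Hence $c(\mu)\ge0$.

Suppose that $c(\mu)=0$. Then $h$ is affine on the segment from $o$ to each data point. By Lemma 1(ii), the data lie in $Ao$, so $\Sigma_\mu(1)=\sigma^2$. On the other hand, some data point lies outside $\mathbb R^eo$. Lemma 1(iii) then gives $k\in K$ with

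$$\Sigma_\mu(k)\le\mathbb E|a(kX)|^2<\sigma^2 ,$$

which contradicts minimality. ∎

### B.3 Proof of Theorem 4

Here $M$ is as in Theorem 4, and $dz$ is its normalized volume.

**Lemma 7.** *There are $C$ and $l$ such that, for every smooth function $\phi$ on $M$, there is a function $s$ with $\int s\,dz=0$, $\|s\|_\infty\le C\|\phi\|_{C^l}$, and*

$$\int\tfrac12\rho(m,z)^2s(z)\,dz=\phi(m)+\mathrm{const}.$$

*Proof.* The spherical functions of $M$ are Jacobi polynomials $P_k(\cos\rho)$, normalized by $P_k(1)=1$. Their weight is $w(t)=(1-t)^\alpha(1+t)^\beta$, with $\alpha=(d-2)/2$ and $\beta\ge-\frac12$ [12, Chapter V]. Put $F(t)=\frac12\arccos^2t$. The integral operator acts on the $k$-th eigenspace of the Laplacian by the scalar

$$\tau_k=c\int_{-1}^1FP_kw\,dt=\frac c{2^k(\alpha+1)_k}\int_{-1}^1F^{(k)}(t)(1-t^2)^kw(t)\,dt ,$$

where $(\alpha+1)_k$ is the rising factorial. The second equality follows from Rodrigues' formula and integration by parts. The boundary terms vanish because $F$ is smooth at $1$ and $F^{(j)}=O((1+t)^{-j})$ at $-1$.

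From $F'(t)=-\int_0^\infty(t+\cosh u)^{-1}du$ we obtain

$$(-1)^kF^{(k)}(t)=(k-1)!\int_0^\infty(t+\cosh u)^{-k}du>0\qquad(k\ge1).$$

Thus $\tau_k\ne0$ for $k\ge1$. For $k\ge2$, restrict the double integral to $u\le1/k$ and $1/k\le1+t\le2/k$. On this region,

$$\Big(\frac{1-t^2}{2(t+\cosh u)}\Big)^k\ge\Big(\frac{k-1}{k+1}\Big)^k\ge\frac19 .$$

Hence $|\tau_k|\ge c\,k^{-C}$. Let $\phi_k$ be the components of $\phi$ in the eigenspaces, and set $s=\sum_{k\ge1}\phi_k/\tau_k$. The Sobolev embedding theorem gives the bound on $s$. ∎

*A quadratic form.* Every probability measure on $B$ has a unique barycenter in $M$, and it lies in $B$ [1]. Let $B'$ be a concentric closed ball with radius in $(D,\pi/4)$. The curvature is at most $1$, so $B'$ is convex. For $x\in B$, the functions $\frac12\rho(\cdot,x)^2$ are smooth and uniformly strongly convex on $B'$.

Integrating the Hessian along the geodesic from $m\in B'$ to $b(\mu)$ gives

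$$V_\mu(m)=A_\mu(m)\operatorname{Log}_mb(\mu).$$

Here $A_\mu(m)\succeq cI$ is the average Hessian of the objective along that geodesic, transported to $m$. Define

$$Q_{\mu,m}(v,v')=\tfrac12\langle A_\mu(m)^{-1}v,\,A_\mu(m)^{-1}v'\rangle .$$

Then $Q_{\mu,m}(V_\mu(m),V_\mu(m))=\frac12\rho(m,b(\mu))^2$. By strong convexity, $b(\mu)$ is Lipschitz in total variation. Also, $A_\mu(m)$ is the $\mu$-integral of a smooth function of $(m,b(\mu),x)$. Thus $\mu\mapsto Q_{\mu,\cdot}$ is bounded and Lipschitz from total variation to $C^l(B')$.

*An unbiased objective.* For a sample $x\in B^n$, let $\hat\mu$ be its empirical measure and $\hat b=b(\hat\mu)$. Let $\hat\mu_{ij}$ be the empirical measure with $x_i,x_j$ removed. Put

$$U_x(m)=\frac1{n(n-1)}\sum_{i\ne j}Q_{\hat\mu_{ij},m}(\operatorname{Log}_mx_i,\operatorname{Log}_mx_j).$$

Replacing $\hat\mu_{ij}$ with $\hat\mu$, and then averaging over all pairs $(i,j)$, changes this function by $O(1/n)$ in $C^l(B')$. Therefore

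$$\big\|U_x-\tfrac12\rho(\cdot,\hat b)^2\big\|_{C^l(B')}\le C/n .$$

By independence, $\mathbb EU_x(m)=\mathbb E\,Q_{\hat\mu_{12},m}(V_\mu(m),V_\mu(m))$. This is nonnegative on $B'$ and vanishes only at $b$.

*The algorithm.* Choose a smooth function $0\le\chi\le1$ that equals $1$ on $B$ and is supported in the interior of $B'$. Apply Lemma 7 to $\chi\cdot(U_x-\frac12\rho(\cdot,\hat b)^2)$. This gives $s_x$ with $|s_x|\le\epsilon=C/n$, where $\epsilon$ does not depend on $x$. Define the probability measure

$$\kappa_x=\frac{\delta_{\hat b}+(\epsilon+s_x(z))\,dz}{1+\epsilon}.$$

The integral $\int\rho(m,z)^2dz$ does not depend on $m$. Hence

$$\frac{1+\epsilon}2\,\mathbb E\rho(m,T)^2=\mathrm{const}+\frac{1-\chi(m)}2\,\mathbb E\rho(m,\hat b)^2+\chi(m)\,\mathbb EU_x(m).$$

The last two terms are nonnegative and vanish at $b$. If $\chi(m)<1$, then $m\notin B$ and the first of them is positive. If $\chi(m)=1$ and $m\ne b$, the second is positive. Thus $b$ is the unique global minimizer.

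Finally, strong convexity gives

$$\mathbb E\rho(T,b)^2\le C\,\mathbb E|V_{\hat\mu}(b)|^2+\pi^2\epsilon\le C/n .\qquad∎$$

### B.4 Proof of Theorem 5

The expected number of samples is

$$\sum_\ell w_\ell n_\ell\le n+\sqrt n\sum_{\ell\ge1}2^{-\ell/2}\le n+3\sqrt n .$$

By construction, every block satisfies

$$V_{\lambda(x)}(m(x))=0 . \tag{10}$$

We use normal coordinates at the center of $B$. Constants depend only on $M$, $D$ and the order of the moment being bounded. We write $\|\cdot\|_q$ for the $L^q$ norm. A subscript $\ell$ refers to a random block of level $\ell$, primes refer to its two halves, and $R_0=0$.

*Moment bounds.* Let $\delta_\ell$ be the largest distance from $b$ to $m,m',m''$, using only $m$ if $\ell=0$. By (2), $\rho(m_\ell,b)$ is at most the norm of an average of $n_\ell$ independent, bounded, centered vectors. Hence

$$\mathbb E\rho(m_\ell,b)^2\le\sigma^2/n_\ell, \tag{11}$$

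and Hoeffding's inequality bounds the subgaussian norm of $\delta_\ell$ by $Cn_\ell^{-1/2}$.

Put $\Lambda=\int(1+\rho(b,z))\,d\lambda(z)$ and $\bar\Lambda=(\Lambda'+\Lambda'')/2$. Lemma 2 and (10) give

$$|R_\ell|\le C\delta_\ell\bar\Lambda,\qquad\Lambda_\ell\le\bar\Lambda+Cw_\ell+|R_\ell|\le e^{C\delta_\ell}\bar\Lambda+Cw_\ell .$$

Iterate the last inequality and use $\sum_jw_j=1$. Then $\Lambda_\ell$ is at most $C$ times the average of $\exp(C\sum_j\delta_j)$ over all chains of nested sub-blocks from level $\ell$ to level $0$. Each sum $\sum_j\delta_j$ has subgaussian norm at most $C\sum_jn_j^{-1/2}\le C$. Therefore, for each fixed $q$,

$$\|\Lambda_\ell\|_q\le C,\qquad\|R_\ell\|_q\le Cn_\ell^{-1/2}. \tag{12}$$

*Second-order cancellation.* Let $\Gamma(z)$ be the Jacobian of $m\mapsto\operatorname{Log}_mz$ at $b$. Then $|\Gamma(z)-\Gamma(b)|\le C\rho(b,z)$. This follows from smoothness when $\rho(b,z)\le1$, and from Lemma 2 otherwise.

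Put $\mathcal D_\ell=\int\Gamma\,d\lambda_\ell$. It is a sum over $j\le\ell$ of averages of $2^{\ell-j}$ independent copies of $w_j\Gamma(y_j)$. By (12),

$$\|w_j(\Gamma(y_j)-\Gamma(b))\|_4\le C\,\|\delta_j+|R_j|\,\|_4\le Cn_j^{-1/2}.$$

The fourth moment bound for independent sums now gives

$$\|\mathcal D_\ell-\mathbb E\mathcal D_\ell\|_4\le C(\ell+1)n_\ell^{-1/2}.$$

For $\ell\ge1$, Taylor's formula and (10) yield

$$R_\ell=\tfrac12\mathcal D'(m-m')+\tfrac12\mathcal D''(m-m'')+O(\bar\Lambda\delta_\ell^2).$$

Put $\Delta=m-(m'+m'')/2$. Hölder's inequality gives

$$\|R_\ell-(\mathbb E\mathcal D_{\ell-1})\Delta\|_2\le C(\ell+1)/n_\ell .$$

Apply the same expansion to the empirical measures of the two halves. The average of their fields vanishes at $m$, so $\|(\mathbb E\Gamma(X))\Delta\|_2\le C/n_\ell$. The matrix $-\mathbb E\Gamma(X)$ represents the Hessian of (1) at its critical point $b$, and therefore has a bounded inverse. Thus $\|\Delta\|_2\le C/n_\ell$. Since $|\mathbb E\mathcal D_{\ell-1}|\le C$ by (12), we conclude that

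$$\|R_\ell\|_2\le C(\ell+1)/n_\ell . \tag{13}$$

*Mean squared error.* For $\ell\ge1$, we have $\rho(y_\ell,b)^2\le2\rho(m_\ell,b)^2+2|R_\ell|^2/w_\ell^2$. By (11) and (13),

$$\mathbb E\rho(T,b)^2\le\frac{\sigma^2}n+C\sum_{\ell\ge1}\frac{(\ell+1)^2}{n_\ell^2\,w_\ell}\le\frac{\sigma^2}n+Cn^{-3/2}.$$

*Unbiasedness.* Induction on the level shows that $\mathbb E\lambda_\ell=\sum_{j\le\ell}w_j\operatorname{Law}(y_j)$. Since $T$ has finite first moment,

$$\mathbb E\operatorname{Log}_bT=\lim_{\ell\to\infty}\mathbb EV_{\lambda_\ell}(b).$$

By (10) and Lemma 2, $|V_{\lambda_\ell}(b)|\le C\Lambda_\ell\delta_\ell$, and this tends to zero in $L^1$ by (12). Hence $\mathbb E\operatorname{Log}_bT=0$. ∎
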